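\documentclass[11pt]{article}
\usepackage{times,fullpage,amsthm,amsmath,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}

\title{Past--Future Correlation Sets the Price: The Exact
Approximation-Estimation Tradeoff for Diagonal State Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{liuli} observed that initializing a diagonal state space model (SSM) involves a
tradeoff between the approximation error and the condition number of a Gram matrix.
We ask how much of this tradeoff survives when the width, the timescale, the eigenvalues
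and the read-in vector are all chosen optimally. The answer depends on one statistic of
the input, the maximal linear correlation $\gamma$ between its past and its future.
For every non-deterministic stationary input, we prove that: (1) with condition number at
most $\kappa$, the optimal worst-case relative loss is exactly
$1/(1+(\kappa-1)(1-\gamma^2))$; (2) with no constraint on conditioning, the optimal
worst-case relative loss after $k$ gradient steps on the read-out, at the standard step
size, is exactly $\gamma^{4k}$. For $\gamma<1$ we also find the optimal loss of each
individual target at long delays. For regular spectra, a rescaled S4D-Lin initialization
asymptotically attains the whole optimal curve as its real part varies.
\end{abstract}

\section{Introduction}

A diagonal state space model \citep{s4d} passes its input through a bank of damped
oscillators and returns a linear combination of their states. Once the oscillators are
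initialized, fitting the read-out is a least squares problem. Its Hessian is the Gram
matrix $G$ of the states, and its minimum is the approximation error.

\citet{liuli} made two observations about this model. The first is that the
autocorrelation of the input should guide the choice of timescale. The second, for white
noise input, is that separating the frequencies improves the condition number $\kappa(G)$
but can spoil the approximation. They call this the approximation-estimation tradeoff, and
they exhibit it at a fixed width and a fixed real part. It could therefore be an artifact
of these restrictions, which a wider model or better decay rates would remove. It is also
unclear how it interacts with their first observation. This leads to our question.
\begin{tcolorbox}
\centering\textit{\textbf{What is the smallest loss that a diagonal SSM of any width can
reach with $\kappa(G)\le\kappa$, and which feature of the input autocorrelation
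determines it?}}
\end{tcolorbox}

We find that the tradeoff is intrinsic to diagonal recurrences and has a closed form. The
relevant feature is not an eigenvalue of the autocorrelation matrix. It is the largest
correlation $\gamma$ between a linear function of the past tokens and a linear function of
the future tokens. The reason is that a memory function is cut off sharply at lag zero.
This cut can amplify energy by the factor $1/(1-\gamma^2)$, and no rescaling of the states
removes the amplification. Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:white}, we solve the shifting task for white noise. Outside a
small range of $\kappa$ near $1$, the least loss for recalling the token at lag $K$ is
$\kappa^{-(K+1)/K}$, and states beyond the first $K+1$ do not help.
\item In Section~\ref{sec:general}, we treat autocorrelated inputs. We compute the optimal
loss of every target at long delays, and prove our main result: the worst-case loss is
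$1/(1+(\kappa-1)(1-\gamma^2))$.
\item In Section~\ref{sec:init}, we give an explicit optimal initialization, and show that
$\gamma$ also fixes the best rate of gradient descent over all initializations.
\end{itemize}

\section{Related Works}

\textbf{Conditioning of diagonal SSMs.}
\citet{liuli} bound the spectrum of $G$ in terms of frequency separation, for white noise
in continuous time and a real read-out. \citet{tm} view the modes as Szeg\H{o} kernels.
They note that moving the poles can reduce the correlations between modes but cannot remove
them, and they pass to an orthogonal, non-diagonal basis. Our results quantify exactly what
moving the poles can achieve. \citet{davies} studies the tradeoff between perturbing a
matrix and conditioning its eigenvectors, and \citet{ptd} apply this idea to SSMs. There
the dimension is fixed and the error is a matrix norm. For correlated inputs, the closest
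result we know is from adaptive filtering. \citet{beaufays} showed that the normalized
Fourier features of a long window have condition number tending to $(1+a)/(1-a)$ when the
autocorrelation is $a^{|n|}$, $0\le a<1$. That result concerns one filter bank and one
family of inputs, whereas we optimize over all diagonal recurrences for a general input.

\textbf{Memory of linear recurrences.}
\citet{fob} prove that $N$ states recall lag $K$ with loss at least $1-N/(K+1)$ for white
noise, and at least $1-3N/(K(1-a))$ for autocorrelation $a^{|n|}$. They obtain upper bounds
from equispaced damped modes, which they relate to S4D-Lin. Their lower bounds vanish for
$N>K$, while ours hold at every width. \citet{ranmilo} show that \emph{real} diagonal
models need exponential width or exponential parameters to express a delay. Limits on the
memory of normal networks under state noise go back to \citet{ganguli}, and
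\citet{zucchet} study how correlated inputs affect the sensitivity of diagonal recurrences.

\textbf{Past and future.}
The number $\gamma$ is the cosine of the angle between past and future of \citet{hs}, and
the first canonical correlation of \citet{jewell}. We use this theory and standard facts on
Hardy spaces \citep{duren}. To our knowledge, $\gamma$ has not been connected to the
tradeoff above.

\section{Preliminaries}

\textbf{Inputs.}
Let $(x_t)_{t\in\mathbb Z}$ be real, with stationary autocorrelation
$r(n)=\mathbb E[x_tx_{t+n}]=\int_\T z^n\,d\mu$. Let $S$ be the density of the absolutely
continuous part of $\mu$ with respect to normalized Lebesgue measure $\nu$ on the unit
circle $\T$. Throughout, the input is \emph{non-deterministic}: a token cannot be predicted
linearly from its past without error. By Szeg\H{o}'s theorem, this means
$\log S\in L^1(\nu)$. We define
\[
\gamma:=\sup\big\{\mathbb E[YZ]:\ Y\in\operatorname{span}\{x_t\}_{t\le0},\
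Z\in\operatorname{span}\{x_t\}_{t>0},\ \mathbb E[Y^2]=\mathbb E[Z^2]=1\big\}\in[0,1].
\]
We identify $x_{-n}$ with $z^n\in L^2(\mu)$, which preserves inner products. We write
$\|\cdot\|$ for the norm of $L^2(\mu)$ and for operator norms, $\|\cdot\|_2$ for the norm
of $L^2(\nu)$, and $|\cdot|$ for the Euclidean norm. A function is \emph{symmetric} if
$f(\bar z)=\overline{f(z)}$.

Let $\mathcal P$ be the closure of the polynomials in $L^2(\mu)$. A \emph{target} is a
symmetric $f\in\mathcal P$ with $\|f\|=1$. Thus a real memory function $\rho^*$, with label
$\sum_n\rho^*_nx_{-n}$, corresponds to $f=\sum_n\rho_n^*z^n$, and all losses are relative.
Finally, $P_n$ deletes the Fourier coefficients of index less than $n$, and $P:=P_0$.

\textbf{Models.}
A \emph{model} is a finite list of nodes $\alpha_j$ with $|\alpha_j|<1$ and gains $b_j>0$,
invariant under $(\alpha,b)\mapsto(\bar\alpha,b)$. Its states obey
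$h_j(t)=\bar\alpha_jh_j(t-1)+b_jx_t$. At time zero, the states, the output for a read-out
$c\in\mathbb C^N$, and the Gram matrix are
\[
h_j(z)=\frac{b_j}{1-\bar\alpha_jz},\qquad Vc=\sum_{j=1}^Nc_jh_j,\qquad G=V^*V .
\]
The mean squared error on a target $f$ is $\|Vc-f\|^2$. Let
$\kappa(G)=\lambda_{\max}(G)/\lambda_{\min}(G)$. For $\kappa>1$, we study
\[
\mathcal E_\kappa(f):=\inf\Big\{\min_c\|Vc-f\|^2:\ \text{models of any width with }
\kappa(G)\le\kappa\Big\}.
\]

\textbf{Discretization.}
The zero-order hold SSM of \citet{liuli}, with timescale $\Delta$, state vector
$w\in\mathbb C^m$ and $\Re(w_j)<0$, is a model with $N=2m$. Its nodes are the
$e^{\Delta w_j}$ and their conjugates. Its gains are $|(e^{\Delta w_j}-1)/w_j|$ times the
moduli of the read-in entries, since phases can be absorbed in $c$. For the output
$\Re(c^\top h)$, the Hessian in $(\Re c,\Im c)$ is unitarily equivalent to a constant
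multiple of $G$.

\begin{remark}\label{rem:horizon}
As in the convergence analysis of \citet{liuli}, the horizon is infinite and only $c$ is
trained. This describes sequences much longer than the memory of the model. The assumption
matters: for white noise of a fixed length $L$, the $L$ undamped Fourier modes are
orthogonal and span all targets.
\end{remark}

\section{Main Results}

We begin with a case that can be solved at every finite lag. We then turn to general
inputs, and finally to initialization and training.

\subsection{Width does not remove the tradeoff}\label{sec:white}

The shifting task asks for the token at lag $K$, so its target is $z^K$.

\begin{theorem}\label{thm:white}
Let $\mu=\nu$, let $K\ge1$, and suppose that $\kappa^{-(K+1)/K}\le K/(K+1)$. Then
\[
\mathcal E_\kappa(z^K)=\kappa^{-(K+1)/K}.
\]
The infimum is attained by $K+1$ equispaced nodes of modulus $\kappa^{-1/(2K)}$ with equal
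gains.
\end{theorem}

The proof is in Appendix~\ref{app:white}. The hypothesis holds for all $K$ when
$\kappa\ge2$. The optimal model is a familiar one: it is the diagonal form of the cycle
reservoir \citep{rodan}, or of a Jordan block perturbed in its corner. The new statement is
that no model does better. The reason is that the memory function of a well-conditioned
model cannot stop abruptly (Lemma~\ref{lem:stop}). A spike at lag $K$ must be followed by
an echo, and the echo is the loss.

\subsection{The tradeoff under autocorrelation}\label{sec:general}

For a correlated input, the model can spend its conditioning unevenly over frequencies.
When $\gamma<1$, the operator $P$ is bounded on $L^2(\mu)$. We call a symmetric measurable
function $s:\T\to[0,\kappa-1]$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\|P(\sqrt s\,u)\|^2\le(\kappa-1)\|u\|^2\qquad\text{for all }u\in L^2(\mu).
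\end{equation}
This is a two-weight inequality of the kind characterized by \citet{cs}.

\begin{theorem}\label{thm:delay}
Suppose that $\gamma<1$. For every target $f$ and every $\kappa>1$,
\[
\lim_{K\to\infty}\mathcal E_\kappa(z^Kf)
=\inf_{s\ \mathrm{admissible}}\int_\T\frac{|f|^2}{1+s}\,d\mu .
\]
The limit equals $1/\kappa$ if the input is white, and is strictly larger otherwise.
\end{theorem}

The proof is in Appendix~\ref{app:delay}. The integral is the error of the Wiener smoother
that observes the input at signal-to-noise ratio $s$. So a bound on $\kappa(G)$ acts on the
remote past exactly like observation noise, and \eqref{eq:adm} says which noise spectra are
available. Autocorrelation can make recall easier when the budget is the width \citep{fob}.
When the budget is the condition number, it makes every long-delay task harder.

For the worst target, the variational problem has an explicit solution.

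\begin{theorem}\label{thm:main}
For every non-deterministic stationary input and every $\kappa>1$,
\[
\sup_{f\ \mathrm{target}}\mathcal E_\kappa(f)=\frac1{1+(\kappa-1)(1-\gamma^2)}.
\]
The supremum is unchanged if we allow only targets with finite memory. There is one
sequence of models with $\kappa(G)\le\kappa$ whose loss on every target has limit superior
at most this value.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Knowing the target in advance therefore gives no
advantage in the worst case. The loss is entirely due to diagonality, because a general
change of state basis makes $G=I$ without changing the span of the states.
Non-determinism cannot be dropped: a constant input has $\gamma=1$, yet one state fits
every target.

\textbf{Examples.}
A worst-case loss $\eps$ requires $\kappa=1+(1/\eps-1)/(1-\gamma^2)$.
Table~\ref{tab} evaluates this formula. The second and third rows use the Markov property.
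The fourth uses the known value $\|P\|=1/\cos(\pi d)$ for a power weight \citep{gk}. In the
last row $\mu$ has an atom, which forces $\gamma=1$ by Lemma~\ref{lem:hs}. Fractional noise
has an unbounded spectral density, so the top eigenvalue of its autocorrelation matrix
diverges with the sequence length. Its tradeoff is nevertheless within a constant factor of
that for white noise.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Input & $1-\gamma^2$ & $\kappa$ for worst-case loss $1\%$\\
\midrule
White noise & $1$ & $100$\\
$r(n)=e^{-|n|/2}$ (the `ou' data of Liu and Li) & $1-e^{-1}$ & $\approx158$\\
$r(n)=e^{-|n|/100}$ & $1-e^{-1/50}$ & $\approx5001$\\
Fractional noise, $S=|1-z|^{-2d}$, $0<d<\frac12$ & $\cos^2(\pi d)$ & $199$ at $d=\frac14$\\
Any input with a nonzero mean & $0$ & none\\
\bottomrule
\end{tabular}
\caption{The optimal tradeoff for several inputs.}\label{tab}
\end{table}

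\subsection{Optimal initialization and the speed of training}\label{sec:init}

For regular spectra, a small modification of S4D-Lin \citep{s4d} is optimal.

\begin{proposition}\label{prop:lin}
Suppose that $\sum_n|r(n)|<\infty$ and $S>0$ on $\T$. Fix $\sigma>0$ and set
\[
\Delta=1/m,\qquad w_j=-\sigma+i\pi(j-\tfrac12),\qquad
b_j=S\big(e^{i\Delta\Im(w_j)}\big)^{-1/2},\qquad j=1,\dots,m .
\]
Then, as $m\to\infty$, for every target $f$,
\[
\kappa(G)\to1+\frac{e^{4\sigma}-1}{1-\gamma^2},\qquad
\limsup\ \min_c\|Vc-f\|^2\le e^{-4\sigma}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:lin}. These two values lie on the curve of
Theorem~\ref{thm:main} for every $\sigma$. The frequencies can thus stay equispaced, the
data enter only through the gains, and the real part selects the point on the curve. The
customary real part $-1/2$ selects the loss $e^{-2}\approx0.135$.

\textbf{Gradient descent.}
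A large condition number need not slow down training, since the target may avoid the small
eigenvalues of $G$. We therefore drop the constraint on $\kappa(G)$ and consider gradient
descent itself, with the standard step size:
\[
c_0=0,\qquad c_{k+1}=c_k-\lambda_{\max}(G)^{-1}V^*(Vc_k-f).
\]

\begin{theorem}\label{thm:gd}
For every non-deterministic stationary input and every $k\ge1$,
\[
\sup_{f\ \mathrm{target}}\ \inf_{\mathrm{models}}\ \|Vc_k-f\|^2=\gamma^{4k}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:gd}. For example, let $r(n)=e^{-|n|/\ell}$. The optimal
worst-case loss is then $e^{-4k/\ell}$, so the training time is proportional to the
correlation length. This holds even for an arbitrarily wide initialization designed with
full knowledge of the input and the target.

\section{Conclusion}

We determined the approximation-estimation tradeoff of diagonal SSMs at unlimited width.
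Both the optimal tradeoff and the optimal rate of gradient descent depend on the input only
through the correlation between its past and its future. Our results concern one linear
layer with fixed nodes and an infinite horizon. For correlated inputs, we have not
quantified the width needed to approach the optimum. Finding this width, and the transition
to the finite-length regime of Remark~\ref{rem:horizon}, remain open.

\begin{thebibliography}{99}\small
\bibitem[Beaufays(1995)]{beaufays} F.~Beaufays. Transform-domain adaptive filters: an
analytical approach. \emph{IEEE Trans. Signal Process.}, 43, 1995.
\bibitem[Cotlar and Sadosky(1979)]{cs} M.~Cotlar and C.~Sadosky. On the Helson--Szeg\H{o}
theorem and a related class of modified Toeplitz kernels. \emph{Proc. Sympos. Pure Math.},
35, 1979.
\bibitem[Davies(2007)]{davies} E.~B. Davies. Approximate diagonalization. \emph{SIAM J.
Matrix Anal. Appl.}, 29, 2007.
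\bibitem[Duren(1970)]{duren} P.~Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem[Fran\c{c}ois et~al.(2025)]{fob} A.~Fran\c{c}ois, A.~Orvieto and F.~Bach. An
uncertainty principle for linear recurrent neural networks. arXiv:2502.09287, 2025.
\bibitem[Ganguli et~al.(2008)]{ganguli} S.~Ganguli, D.~Huh and H.~Sompolinsky. Memory
traces in dynamical systems. \emph{PNAS}, 105, 2008.
\bibitem[Gohberg and Krupnik(1992)]{gk} I.~Gohberg and N.~Krupnik. \emph{One-Dimensional
Linear Singular Integral Equations}, vol.~II. Birkh\"auser, 1992.
\bibitem[Gu et~al.(2022)]{s4d} A.~Gu, A.~Gupta, K.~Goel and C.~R\'e. On the
parameterization and initialization of diagonal state space models. \emph{NeurIPS}, 2022.
\bibitem[Helson and Szeg\H{o}(1960)]{hs} H.~Helson and G.~Szeg\H{o}. A problem in
prediction theory. \emph{Ann. Mat. Pura Appl.}, 51, 1960.
\bibitem[Jewell and Bloomfield(1983)]{jewell} N.~Jewell and P.~Bloomfield. Canonical
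correlations of past and future for time series: definitions and theory. \emph{Ann.
Statist.}, 11, 1983.
\bibitem[Liu and Li(2024)]{liuli} F.~Liu and Q.~Li. Autocorrelation matters: understanding
the role of initialization schemes for state space models. arXiv:2411.19455, 2024.
\bibitem[X.~Liu et~al.(2026)]{tm} X.~Liu, J.~Liu, J.~Gao, Y.~Wu, C.~Wang, P.~Tiwari,
L.~Zhang and M.~Xu. Diagonal state space models are rational dictionaries: closed-form
orthogonalization removes kernel-bank collapse. arXiv:2612.21828, 2026.
\bibitem[Ran-Milo et~al.(2024)]{ranmilo} Y.~Ran-Milo et~al. Provable benefits of complex
parameterizations for structured state space models. arXiv:2410.14067, 2024.
\bibitem[Rodan and Ti\v{n}o(2011)]{rodan} A.~Rodan and P.~Ti\v{n}o. Minimum complexity echo
state network. \emph{IEEE Trans. Neural Netw.}, 22, 2011.
\bibitem[Yu et~al.(2023)]{ptd} A.~Yu, A.~Nigmetov, D.~Morozov, M.~Mahoney and
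N.~B. Erichson. Robustifying state-space models for long sequences via approximate
diagonalization. arXiv:2310.01698, 2023.
\bibitem[Zucchet and Orvieto(2024)]{zucchet} N.~Zucchet and A.~Orvieto. Recurrent neural
networks: vanishing and exploding gradients are not the end of the story.
arXiv:2405.21064, 2024.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

Lemma~\ref{lem:hs} is classical. Lemmas~\ref{lem:stop}--\ref{lem:hard} give the lower
bounds, and Lemmas~\ref{lem:build} and~\ref{lem:realize} give the upper bounds.

\begin{lemma}[\citealp{hs}]\label{lem:hs}
On trigonometric polynomials in $L^2(\mu)$, we have $\|P\|^2=1/(1-\gamma^2)\in[1,\infty]$.
If $\gamma<1$, then $d\mu=S\,d\nu$, and $\log S=u_1+\tilde u_2$, where $u_1$ is bounded and
$\tilde u_2$ is the conjugate function of some $u_2$ with $\|u_2\|_\infty<\pi/2$.
\end{lemma}

We use the following consequences when $\gamma<1$. By Zygmund's theorem, $S$ and $1/S$ lie
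in $L^{1+\delta}(\nu)$ for some $\delta>0$. Hence $L^2(\mu)$ embeds continuously in
$L^1(\nu)$, and a bounded sequence in $L^2(\mu)$ converges weakly as soon as its Fourier
coefficients converge. The operators $P_n=z^nPz^{-n}$ are uniformly bounded on $L^2(\mu)$,
so $P_n\to0$ and $P_{-n}\to I$ strongly as $n\to\infty$. We write $P^*$ for the adjoint of
$P$ in $L^2(\mu)$.

\subsection{Constraints on all models}

\begin{lemma}\label{lem:stop}
If $\kappa(G)\le\kappa$, $F\in\ran V$ and $0<n<n'$, then
\[
\|P_nF\|^2\le\kappa\,\big(\|F\|^2\big)^{1-n/n'}\big(\|P_{n'}F\|^2\big)^{n/n'}.
\]
\end{lemma}

\begin{proof}
Write $F=Vc$ and $e_l=\sum_j|c_j|^2|\alpha_j|^{2l}$. Since
$P_lF=z^l\sum_j\bar\alpha_j^lc_jh_j$, we have
$\lambda_{\min}(G)e_l\le\|P_lF\|^2\le\lambda_{\max}(G)e_l$ for all $l\ge0$. H\"older's
inequality gives $e_n\le e_0^{1-n/n'}e_{n'}^{n/n'}$.
\end{proof}

A model with $\kappa(G)<\infty$ has distinct nodes. Its Blaschke product
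$B=\prod_j(z-\alpha_j)/(1-\bar\alpha_jz)$ is symmetric and unimodular on $\T$, and
$\ran V=H^2\ominus BH^2$. In particular,
\begin{equation}\label{eq:model}
p-B\,P(\bar Bp)\in\ran V\ \text{ for polynomials }p,\qquad
B\bar F\in zH^\infty\ \text{ for }F\in\ran V .
\end{equation}

\begin{lemma}\label{lem:limit}
Let $\gamma<1$. Consider a sequence of models with $\kappa(G)\le\kappa$ whose Blaschke
products $B_k$ converge weak-$*$ in $L^\infty$ to $\Theta$. Then $|\Theta|^2=1/(1+s)$ for
an admissible $s$.
\end{lemma}

\begin{proof}
Put $\eps=|\Theta|^2$, a symmetric function with values in $[0,1]$. Fix a trigonometric
polynomial $p$, an integer $M\ge1$, and $n\ge1$ so large that $z^np$ is a polynomial. The
functions $q_k=P(\bar B_kz^np)$ are polynomials of bounded degree, and they converge to
$q=P(\bar\Theta z^np)$. Set
\[
F_k=z^np-B_kq_k,\qquad F=z^np-\Theta q .
\]
By \eqref{eq:model}, $F_k$ is an output of the $k$th model. We have
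$F_k-F=-(B_k-\Theta)q+o(1)$ uniformly, so $F_k-F\to0$ weak-$*$ in $H^\infty$. Since
$|B_k|=1$, we also have $|B_k-\Theta|^2\to1-\eps$ weak-$*$. Therefore
\[
\|F_k-F\|^2\to\tau_n:=\int(1-\eps)|q|^2\,d\mu .
\]
For fixed $l\ge0$, the first $l$ coefficients of $F_k-F$ tend to zero. Thus
$P_lF_k=P_lF+(F_k-F)+o(1)$, and $\|P_lF_k\|^2\to\|P_lF\|^2+\tau_n$.

Let $g_n=z^{-n}F=p-\Theta P_{-n}(\bar\Theta p)$. Apply Lemma~\ref{lem:stop} to $F_k$ with
$n'=n+M$ and let $k\to\infty$:
\[
\|Pg_n\|^2+\tau_n\le\kappa\big(\|g_n\|^2+\tau_n\big)^{\frac M{n+M}}
\big(\|P_Mg_n\|^2+\tau_n\big)^{\frac n{n+M}}.
\]
As $n\to\infty$, we have $z^{-n}q=P_{-n}(\bar\Theta p)\to\bar\Theta p$ in $L^2(\mu)$. Hence
$g_n\to g:=(1-\eps)p$ and $\tau_n\to\tau:=\int\eps(1-\eps)|p|^2d\mu$. It follows that
$\|Pg\|^2+\tau\le\kappa(\|P_Mg\|^2+\tau)$. Letting $M\to\infty$ gives
\begin{equation}\label{eq:twoweight}
\|P((1-\eps)p)\|^2\le(\kappa-1)\int\eps(1-\eps)|p|^2\,d\mu .
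\end{equation}
By density, this holds for all $p\in L^2(\mu)$.

Replace $p$ by $z^np$ in \eqref{eq:twoweight} and let $n\to\infty$. This removes $P$ from
the left side, so $(1-\eps)^2\le(\kappa-1)\eps(1-\eps)$ almost everywhere. Thus
$\eps\ge1/\kappa$, and $s:=(1-\eps)/\eps$ takes values in $[0,\kappa-1]$. Now
\eqref{eq:twoweight} is \eqref{eq:adm} for $u=\sqrt{\eps(1-\eps)}\,p$. Such $u$ are dense
among the functions that vanish on $\{s=0\}$, which suffices.
\end{proof}

The next lemma allows $\gamma=1$ and a singular part in $\mu$.

\begin{lemma}\label{lem:hard}
For every $\eta>0$ there is a polynomial target $f$ such that every model satisfies
$|V^*f|^2\le(1-\gamma^2+\eta)\lambda_{\max}(G)$.
\end{lemma}

\begin{proof}
For $\zeta\in L^2(\mu)$ and $|\alpha|<1$, let
$\mathcal K\zeta(\alpha)=\int\zeta(z)(1-\alpha\bar z)^{-1}d\mu
=\sum_{n\ge0}\langle\zeta,z^n\rangle\alpha^n$. Then
$(V^*\zeta)_j=b_j\mathcal K\zeta(\alpha_j)$. We use two theorems of Smirnov
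\citep{duren}. The Cauchy transform of a finite measure lies in $H^{1/2}$. A function in
$H^{1/2}$ with boundary values in $L^1$ or $L^2$ lies in $H^1$ or $H^2$, respectively.
Define
\[
\Gamma=\sup_{\|\zeta\|=1}\int\frac{|\mathcal K\zeta|^2}{S}\,d\nu\in[0,\infty].
\]
If $\Gamma<\infty$, then $\mathcal K\zeta\in H^1$ by Cauchy--Schwarz. For a trigonometric
polynomial $p$, it follows that
$|\langle Pp,\zeta\rangle|=|\int p\,\overline{\mathcal K\zeta}\,d\nu|
\le\sqrt\Gamma\,\|p\|\|\zeta\|$. So $\Gamma\ge1/(1-\gamma^2)$ in all cases.

Write $\zeta=\zeta_1+i\zeta_2$ with $\zeta_1,\zeta_2$ symmetric. Both $\|\zeta\|^2$ and the
integral above are additive under this decomposition. Hence there is a symmetric $\zeta$
with $\|\zeta\|=1$ and $\int|\mathcal K\zeta|^2S^{-1}d\nu>(1-\gamma^2+\eta/2)^{-1}$.

Let $u$ be the outer function with $u(0)>0$ and $|u|=\min(1,R\sqrt S/|\mathcal K\zeta|)$ on
$\T$. It exists because $\log S\in L^1(\nu)$. Then $\varphi=u\,\mathcal K\zeta$ is
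symmetric and lies in $H^2$. Define $f_0=\varphi/S$ almost everywhere for $\nu$, and
$f_0=0$ on the singular part of $\mu$. By monotone convergence, for large $R$,
\[
(1-\gamma^2+\eta/2)^{-1}<\|f_0\|^2\le R^2 .
\]
Since $f_0\,d\mu=\varphi\,d\nu$, we have $\mathcal K(z^Kf_0)(\alpha)=\alpha^K\varphi(\alpha)$
for $K\ge0$. This has modulus at most $|\mathcal K\zeta(\alpha)|$, so for every model
\[
|V^*(z^Kf_0)|^2\le|V^*\zeta|^2\le\lambda_{\max}(G).
\]
For a symmetric trigonometric polynomial $p$, we get
$|V^*(z^Kp)|^2\le(1+\|p-f_0\|)^2\lambda_{\max}(G)$. Take $p$ close to $f_0$, and then
$f=z^Kp/\|p\|$ with $K$ large enough that $f$ is a polynomial.
\end{proof}

\subsection{Construction of models}

Here $\gamma<1$. Let $\Phi(\alpha)=r(0)/2+\sum_{n\ge1}r(n)\alpha^n$. By M.~Riesz's theorem,
$\Phi\in H^{1+\delta}$. We take $S=2\Re\Phi$ wherever $\Phi$ has a nontangential limit.
Summing geometric series gives, for any model,
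\begin{equation}\label{eq:gram}
G_{jk}=b_jb_k\,\frac{\Phi(\alpha_j)+\overline{\Phi(\alpha_k)}}{1-\alpha_j\bar\alpha_k}.
\end{equation}

Call $s$ \emph{regular} if it has the following two properties.
\begin{enumerate}
\item[(a)] $s=\sum_is_i1_{E_i}$ is a finite nonempty sum, with $s_i>0$ and with disjoint,
compact, conjugation-invariant sets $E_i$ of positive measure.
\item[(b)] On $E=\bigcup_iE_i$, the nontangential convergence of $\Phi$ is uniform for each
fixed aperture, and $S>0$. In particular, $\Phi|_E$ is continuous.
\end{enumerate}
Fix a regular $s$, and put $\eps_i=1/(1+s_i)$ and $v=\sqrt{s/S}$, with $v=0$ off $E$.
Define
\[
A:L^2(\nu)\to L^2(\mu),\qquad Ag=P(vg).
\]
The map $g\mapsto g/\sqrt S$ is unitary from $L^2(\nu)$ to $L^2(\mu)$. So $\|A\|$ is the
norm of $P\sqrt s$ on $L^2(\mu)$, and $AA^*=PsP^*$.

Let $I(\omega,t)$ be the arc with center $\omega$ and measure $t$. For even $N$ and
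$M\ge2$, let
\[
J_i=\big\{\omega:\ \omega^N=-1,\ \ \nu\big(I(\omega,M/N)\setminus E_i\big)\le1/(MN)\big\}.
\]
For fixed $M$, the union of the arcs $I(\omega,1/N)$ over $\omega\in J_i$ converges in
measure to $E_i$ as $N\to\infty$. This follows from Lebesgue's density theorem and the
compactness of $E_i$. Let $M=M_N\to\infty$ so slowly that this remains true and $M/N\to0$.

For large $N$ the sets $J_i$ are disjoint. For $\omega\in J_i$, choose
$\omega'\in E_i\cap I(\omega,1/N)$, compatibly with conjugation. Our model has one state
for each $\omega\in\bigcup_iJ_i$, with
\begin{equation}\label{eq:nodes}
\alpha_\omega=\eps_i^{1/(2N)}\omega,\qquad b_\omega=N^{-1/2}v(\omega')\qquad(\omega\in J_i).
\end{equation}
Let $\mathcal C$ be the set of functions that are continuous on $E$ and zero off $E$. For
$g\in\mathcal C$, write $D_g=\diag(g(\omega'))$ and $[g]=N^{-1/2}(g(\omega'))_\omega$. By
construction, $N^{-1}\sum_\omega g(\omega')\to\int g\,d\nu$.

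\begin{lemma}\label{lem:build}
As $N\to\infty$, the models \eqref{eq:nodes} satisfy:
\begin{enumerate}
\item[(i)] $1-o(1)\le\lambda_{\min}(G)\le\lambda_{\max}(G)\le1+\|A\|^2+o(1)$;
\item[(ii)] $\|V[g]-f\|^2\to\|Ag-f\|^2+\|g\|_2^2$ for $g\in\mathcal C$ and $f\in L^2(\mu)$;
\item[(iii)] $A^*f\in\mathcal C$ and $|V^*f-[A^*f]|\to0$ for every polynomial $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct maps $U$ from the read-out space into $L^2(\nu)$ such that, in operator norm,
\begin{equation}\label{eq:key}
U^*U=I+o(1),\qquad G=I+U^*A^*AU+o(1).
\end{equation}
This implies (i).

\emph{Step 1: the map $U$.} Define a continuous $\psi_i\ge0$, supported in $[-1,1]$, by
\[
\psi_i(t)^2=\frac{\eps_i^t-\eps_i}{1-\eps_i},\qquad \psi_i(t-1)^2=1-\psi_i(t)^2
\qquad(0\le t\le1).
\]
For $\omega\in J_i$, set $Ue_\omega=N^{-1/2}\sum_{n\in\mathbb Z}\psi_i(n/N)(\bar\omega z)^n$.
Let $C$ be the matrix with entries
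$C_{\omega\xi}=N^{-1}(1-\alpha_\omega\bar\alpha_\xi)^{-1}$. We claim that
\begin{equation}\label{eq:cauchy}
U^*U=I+O(1/N),\qquad C=D_s^{-1}+U^*PU+O(1/N).
\end{equation}
Write $\zeta=\omega\bar\xi$, so that $\zeta^N=1$. If $\omega,\xi\in J_i$, then
\[
C_{\omega\xi}=\frac1N\sum_{n=0}^{N-1}\frac{\eps_i^{n/N}}{1-\eps_i}\,\zeta^n
=\frac1N\sum_{n=0}^{N-1}\Big(\frac1{s_i}+\psi_i(n/N)^2\Big)\zeta^n .
\]
Together with $\psi_i(t)^2+\psi_i(t-1)^2=1$, this shows that \eqref{eq:cauchy} holds
without error on the diagonal blocks.

If $\omega\in J_i$ and $\xi\in J_l$ with $i\ne l$, then $|1-\zeta|$ is bounded below. The
function $\chi=\psi_i\psi_l$ is smooth on $[-1,0]$ and on $[0,1]$, because $\psi_i^2$ and
$\psi_l^2$ have simple zeros at $\pm1$. Also $\chi(0)=1$ and $\chi(\pm1)=0$. Summing by
parts twice gives
\[
\sum_{n\ge0}\chi(n/N)\zeta^n=\frac1{1-\zeta}+O(1/N),\qquad
\sum_{n\in\mathbb Z}\chi(n/N)\zeta^n=O(1/N).
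\]
Moreover, $NC_{\omega\xi}=(1-\zeta)^{-1}+O(1/N)$. So the errors in \eqref{eq:cauchy} have
entries $O(N^{-2})$, and hence norm $O(1/N)$.

\emph{Step 2: $\|gU-UD_g\|\to0$ for $g\in\mathcal C$.} It suffices to treat the columns in
one set $J_i$. Replace $\psi_i$ by a smooth $\psi$ supported in $[-1,1]$. By Parseval's
identity over two periods, this changes these columns by at most
$\sqrt2\,\|\psi-\psi_i\|_\infty$ in operator norm. So we may assume that $\psi_i$ is smooth,
and then
\[
|Ue_\omega(z)|=O\big(\sqrt N\,(1+N|z-\omega|)^{-2}\big).
\]
The operator $gU-UD_g$ has kernel $k(z,\omega)=(g(z)-g(\omega'))Ue_\omega(z)$, and
$\sup_z\sum_\omega|k(z,\omega)|=O(\sqrt N)$. We split $\int|k(z,\omega)|\,d\nu(z)$ into
three parts. The set $I(\omega,M/N)\cap E_i$ contributes $o(N^{-1/2})$, by uniform
continuity of $g$ on $E_i$. The set $I(\omega,M/N)\setminus E_i$ contributes
$O(M^{-1}N^{-1/2})$, by the definition of $J_i$. The rest of the circle contributes
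$O(M^{-1}N^{-1/2})$, by the decay bound. These estimates are uniform in $\omega$, so
Schur's test proves the claim.

\emph{Step 3: proof of \eqref{eq:key}.} The node $\alpha_\omega$ lies in a cone of fixed
aperture at $\omega'$, so $\Phi(\alpha_\omega)=\Phi(\omega')+o(1)$ uniformly. By
\eqref{eq:gram}, \eqref{eq:cauchy} and Step 2,
\[
G=D_{v\Phi}CD_v+D_vCD_{v\bar\Phi}+o(1)=I+U^*\big(v\Phi Pv+vP\bar\Phi v\big)U+o(1).
\]
Here we used $2v^2\Re\Phi=s$ on $E$. Let $g$ be bounded and put $u=vg$. Then $Pu$ lies in
every $L^q(\nu)$ with $q<\infty$, so $\Phi\,(Pu)\,\overline{(u-Pu)}$ lies in $zH^1$ and has
integral zero. Therefore
\[
2\Re\int\Phi\,(Pu)\,\bar u\,d\nu=\int S\,|Pu|^2\,d\nu=\|Ag\|^2 .
\]
So the bounded operator $v\Phi Pv+vP\bar\Phi v$ equals $A^*A$, which proves \eqref{eq:key}.

\emph{Step 4: proof of (ii) and (iii).} The Fourier coefficients of $U[g]$ converge to
those of $g$, and $|[g]|\to\|g\|_2$. Hence $U[g]\to g$ in $L^2(\nu)$, and \eqref{eq:key}
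gives $\|V[g]\|^2\to\|g\|_2^2+\|Ag\|^2$. For $n\ge0$, the $n$th coefficient of $V[g]$ is
$N^{-1}\sum_\omega(vg)(\omega')\bar\alpha_\omega^n$, which tends to the $n$th coefficient
of $vg$. So $V[g]\to Ag$ weakly in $L^2(\mu)$. Expanding $\|V[g]-f\|^2$ now gives (ii).

For a polynomial $f$, we have $(V^*f)_\omega=b_\omega P(fS)(\alpha_\omega)$ and
$A^*f=vP(fS)$. Moreover, $P(fS)=f\Phi+P(f\bar\Phi)$, and the last term is a polynomial.
Thus (iii) follows from property (b).
\end{proof}

\begin{lemma}\label{lem:realize}
Let $\gamma<1$ and let $s$ be admissible. There is a sequence of models with
$\kappa(G)\le\kappa$ such that
\[
\limsup\ \dist(f,\ran V)^2\le\|P(\sqrt s\,u)-f\|^2+\|u\|^2
\qquad\text{for all }f,u\in L^2(\mu).
\]
\end{lemma}

\begin{proof}
If $s=0$, any model with one real node will do. Otherwise, there are regular functions
$s^{(k)}\le(1-1/k)s$ that converge to $s$ in measure. To obtain them, approximate from
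below by symmetric simple functions. Then shrink the level sets using Fatou's theorem on
nontangential limits, Egorov's theorem for each integer aperture, and inner regularity.

The operator $A$ associated with $s^{(k)}$ has $\|A\|^2\le(1-1/k)(\kappa-1)$. So by
Lemma~\ref{lem:build}(i), its models satisfy $\kappa(G)\le\kappa$ for large $N$. Apply
Lemma~\ref{lem:build}(ii) to functions $g\in\mathcal C$ that approach $1_E\sqrt S\,u$ in
$L^2(\nu)$. This gives the asserted bound with $s^{(k)}$ in place of $s$. As $k\to\infty$,
we have $\sqrt{s^{(k)}}\,u\to\sqrt s\,u$ in $L^2(\mu)$. A diagonal choice therefore works
for a countable dense set of pairs $(f,u)$. It works for all pairs because
$\dist(\cdot,\ran V)$ is $1$-Lipschitz.
\end{proof}

\section{Proof of Theorem \ref{thm:white}}\label{app:white}

Take a model with $\kappa(G)\le\kappa$. Let $F$ be the projection of $z^K$ onto $\ran V$,
let $\eps$ be the loss, and put $a=1-\eps$. If $\eps>K/(K+1)$, the lower bound holds by
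hypothesis. So assume that $\eps\le Ka$.

The $K$th coefficient of $F$ equals $\|F\|^2=a$. Hence $\tau:=\|P_{K+1}F\|^2$ satisfies
$\tau\le a-a^2=a\eps\le Ka^2$. Lemma~\ref{lem:stop} gives
\[
a^2+\tau\le\kappa\,a^{1/(K+1)}\,\tau^{K/(K+1)},
\]
and in particular $\tau>0$. The function $t\mapsto(a^2+t)\,t^{-K/(K+1)}$ decreases on
$(0,Ka^2]$. So the inequality remains true with $a\eps$ in place of $\tau$. It then reads
$1\le\kappa\,\eps^{K/(K+1)}$, which is the lower bound.

For the upper bound, let $N=K+1$ and take the nodes $Re^{2\pi ij/N}$ with equal gains. The
discrete Fourier basis of read-outs is mapped by $V$ to a common multiple of the functions
$R^nz^n/(1-R^Nz^N)$, $0\le n\le K$. These are orthogonal, so $\kappa(G)=R^{-2K}$. The
projection of $z^K$ has squared norm $1-R^{2N}$. With $R=\kappa^{-1/(2K)}$, the loss is
$R^{2N}=\kappa^{-(K+1)/K}$. \qed

\section{Proof of Theorem \ref{thm:delay}}\label{app:delay}

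\emph{Lower bound.} Choose delays $K_k\to\infty$ and models with $\kappa(G)\le\kappa$ whose
losses on $z^{K_k}f$ tend to $\liminf_K\mathcal E_\kappa(z^Kf)$. After passing to a
subsequence, their Blaschke products $B_k$ converge weak-$*$ to some $\Theta$. Let
$a\in H^2$ be outer with $|a|^2=S$. For any output $F$ of the $k$th model,
\eqref{eq:model} gives $P(\bar a\bar B_kF)=0$. Hence
\[
\|F-z^{K_k}f\|=\|\bar a\bar B_k(F-z^{K_k}f)\|_2\ge\|P_{-K_k}(\bar a\bar B_kf)\|_2 .
\]
Each Fourier coefficient of $\bar a\bar B_kf$ converges to that of $\bar a\bar\Theta f$. By
Fatou's lemma for sums, the limit of the losses is at least $\int|\Theta|^2|f|^2d\mu$.
Lemma~\ref{lem:limit} completes the lower bound.

\emph{Upper bound.} Let $s$ be admissible. Apply Lemma~\ref{lem:realize} to $z^Kf$ with
$u=z^K\sqrt s\,f/(1+s)$. As $K\to\infty$,
\[
\mathcal E_\kappa(z^Kf)\le\Big\|P_{-K}\frac{sf}{1+s}-f\Big\|^2
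+\Big\|\frac{\sqrt s\,f}{1+s}\Big\|^2\ \longrightarrow\ \int\frac{|f|^2}{1+s}\,d\mu .
\]

\emph{Comparison with white noise.} Since $s\le\kappa-1$, the limit is at least $1/\kappa$.
A target lies in $H^1$, so it is nonzero almost everywhere. Equality therefore holds if and
only if some admissible functions converge in measure to the constant $\kappa-1$. By
dominated convergence, this happens if and only if that constant is admissible. This means
$\|P\|=1$, that is, $\gamma=0$, which says that $r(n)=0$ for $n\ne0$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{The case $\gamma=1$.} The upper bound $1$ is trivial. For the target of
Lemma~\ref{lem:hard}, every model with $\kappa(G)\le\kappa$ has loss
$1-\langle G^{-1}V^*f,V^*f\rangle\ge1-\kappa\eta$. Let $\eta\to0$.

\emph{Upper bound for $\gamma<1$.} The constant $s=(\kappa-1)(1-\gamma^2)$ is admissible by
Lemma~\ref{lem:hs}. Take the sequence of models from Lemma~\ref{lem:realize}. For a target
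$f$, choose $u=\sqrt s\,f/(1+s)$. Since $Pf=f$, the limit superior of the loss is at most
\[
\frac1{(1+s)^2}+\frac s{(1+s)^2}=\frac1{1+s}.
\]

\emph{Lower bound for $\gamma<1$.} The operator $P^*$ preserves symmetry, and its squared
norm is $1/(1-\gamma^2)$. So for $\eta>0$ there is a symmetric $\zeta$ with
$\|\zeta\|^2\le1-\gamma^2+\eta$ such that $f_0=P^*\zeta$ has norm $1$. For every admissible
$s$, the adjoint form of \eqref{eq:adm} gives
\[
\int s|f_0|^2\,d\mu=\|\sqrt s\,P^*\zeta\|^2\le(\kappa-1)(1-\gamma^2+\eta).
\]
Jensen's inequality for the probability measure $|f_0|^2d\mu$ yields
\[
\inf_{s\ \mathrm{admissible}}\int\frac{|f_0|^2}{1+s}\,d\mu
\ge\frac1{1+(\kappa-1)(1-\gamma^2+\eta)}.
\]
The left side is continuous in $f_0\in L^2(\mu)$ and is unchanged when $f_0$ is multiplied
by $z$. At an arbitrarily small cost, we may therefore replace $f_0$ by a polynomial target
$f$. Apply Theorem~\ref{thm:delay} to $f$ and let $\eta\to0$. The targets $z^Kf$ have
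finite memory. \qed

\section{Proof of Proposition \ref{prop:lin}}\label{app:lin}

Here $d\mu=S\,d\nu$ with $S$ bounded above and below, so $\gamma<1$. The function $\Phi$ is
continuous on the closed disc. Hence the constant $s=e^{4\sigma}-1$ is regular with $E=\T$,
and we may take $\omega'=\omega$. With $N=2m$, the model \eqref{eq:nodes} is the stated
one, up to a common factor in the gains.

Lemma~\ref{lem:build}(i) gives $\limsup\kappa(G)\le1+s/(1-\gamma^2)$.
Lemma~\ref{lem:build}(ii), with continuous $g$ approaching $\sqrt{sS}\,f/(1+s)$, bounds the
limit superior of the loss by $1/(1+s)=e^{-4\sigma}$. Suppose that
$\kappa(G)\le\kappa'$ along a subsequence, where $1<\kappa'<1+s/(1-\gamma^2)$. Then
$\sup_f\mathcal E_{\kappa'}(f)\le1/(1+s)$, which contradicts Theorem~\ref{thm:main}. So
$\kappa(G)$ has the stated limit. \qed

\section{Proof of Theorem \ref{thm:gd}}\label{app:gd}

Let $T=VV^*/\lambda_{\max}(G)$. Then $0\le T\le I$ and $f-Vc_k=(I-T)^kf$.

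\emph{Lower bound.} Take the target of Lemma~\ref{lem:hard}. By Jensen's inequality for the
spectral measure of $T$ at $f$, every model satisfies
\[
\|(I-T)^kf\|^2\ge(1-\langle Tf,f\rangle)^{2k}\ge\max(\gamma^2-\eta,0)^{2k}.
\]
Let $\eta\to0$.

\emph{Upper bound.} This is trivial for $\gamma=1$, so let $\gamma<1$. Take a regular
function $s=s_11_E$ and the models \eqref{eq:nodes}. For a polynomial $p$,
Lemma~\ref{lem:build} gives
\[
\lim_{N\to\infty}\|VV^*p-AA^*p\|^2=\|A^*p\|_2^2\le s_1\|P\|^2\|p\|^2 .
\]
Since $AA^*=s_1P1_EP^*$, the operators $W=VV^*/s_1$ satisfy
\[
\limsup_N\|Wp-P1_EP^*p\|^2\le\frac{\|P\|^2\|p\|^2}{s_1},\qquad
\limsup_N\|W\|\le\|P\|^2+\frac1{s_1}.
\]
Let $s_1\to\infty$ and $\nu(E)\to1$. A diagonal choice gives models with
$\limsup\|W\|\le\|P\|^2$ and $W\to PP^*$ strongly on $\mathcal P$. All these operators are
self-adjoint with range in $\mathcal P$. So the norm of $PP^*$ on $\mathcal P$ is
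$\|P\|^2$, and $\|W\|\to\|P\|^2$. Consequently,
\[
T=W/\|W\|\ \longrightarrow\ T_\infty:=(1-\gamma^2)PP^*\qquad\text{strongly on }\mathcal P .
\]
For $g\in\mathcal P$, we have $\|g\|^2=\langle Pg,g\rangle\le\|g\|\,\|P^*g\|$. Thus
$(1-\gamma^2)I\le T_\infty\le I$ on $\mathcal P$. For every target $f$, it follows that
\[
\|(I-T)^kf\|^2\to\|(I-T_\infty)^kf\|^2\le\gamma^{4k},
\]
which completes the proof. \qed

\end{document}
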